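# Multilevel accelerated normal and skew-Hermitian splitting methods for positive definite and semidefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toutounian and Hezari bounded the contraction factor of the accelerated normal and skew-Hermitian splitting (ANSS) iteration for $A=N+S$ by a number $\delta$ computed from the separate spectra of $N$ and $S$. We arrange steps of the same cost into a multilevel cycle (MANSS) and obtain a bound that reflects how $N$ and $S$ interact. Let $A$ be nonsingular with positive semidefinite Hermitian part. Suppose we know numbers $0<\mu\le L$ with $\|A^{-1}\|\le 1/\mu$ and $\|N\|\le L$, and a nonincreasing majorant $\phi(\tau)\ge1$ of the norms of $N(\tau I+A)^{-1}$ and $(\tau I+A)^{-1}N$. Then the cycle has spectral radius at most $1/2$ and uses $O(\Lambda)$ exact shifted solves, where $\Lambda=\phi(\mu)+\int_\mu^L\phi(\tau)\,d\tau/\tau$. Whenever the ANSS bound gives $\delta<1$, one can take $\Lambda\le 1+\ln(L/\mu)+12/(1-\delta)$, and $\Lambda$ can be far smaller. Under a regularity condition on $\phi$, the order $\Lambda$ is optimal in the worst case among deterministic splitting methods that use $S$ only through solves with $\beta I+S$, $\operatorname{Re}\beta>0$.

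**Keywords:** Non-Hermitian matrix; Normal matrix; Skew-Hermitian matrix; Splitting iteration method; Multilevel iteration.

## 1 Introduction

We are concerned with the linear system

$$Ax=b,\tag{1}$$

where $A\in\mathbb C^{n\times n}$ is nonsingular and $x,b\in\mathbb C^n$. Let $H=\frac12(A+A^*)$. For positive definite $H$, Bai, Golub and Ng [1] introduced the HSS method, which alternates between $H$ and $A-H$. Li, Huang and Liu [7] allowed different parameters in its two half-steps. In [2], the method was extended to splittings

$$A=N+S\tag{2}$$

with $N$ normal and $S$ skew-Hermitian. Toutounian and Hezari [10] combined the two extensions.

**The ANSS iteration method:** Fix $\alpha\ge0$ and $\beta>0$. Starting from $x^{(0)}$, solve

$$\begin{cases}(\alpha I+N)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\beta I+S)x^{(k+1)}=(\beta I-N)x^{(k+\frac12)}+b,\end{cases}\qquad k=0,1,\dots\tag{3}$$

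Their main result [10, Theorem 2.1] bounds the spectral radius of (3), for positive definite $H$, by

$$\delta=\delta_N\delta_S,\qquad \delta_N=\max_{\nu}\frac{|\beta-\nu|}{|\alpha+\nu|},\qquad \delta_S=\max_{\sigma}\sqrt{\frac{\alpha^2+\sigma^2}{\beta^2+\sigma^2}},\tag{4}$$

where $\nu$ runs over the eigenvalues of $N$ and $\sigma$ over the singular values of $S$. It also gives sufficient conditions for $\delta<1$. This guarantees $O(1/(1-\delta))$ steps per digit of accuracy.

The choice of two parameters for $N=H$ was studied further by Yang, An and Wu [13]. Recently Briceño-Arias, Roldán and Taylor [3] found tight factors and optimal parameters for a two-parameter iteration with cocoercive operators. Like (4), these results use data on each part separately, and from the two spectra alone (4) cannot be lowered, since diagonal matrices attain it. For commuting parts, geometrically varying shifts can do much better, as was already shown by Peaceman and Rachford [9]. Widlund [11] treated a special noncommutative case.

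In this paper we obtain a bound for varying shifts that needs no commutativity. It is expressed through the function

$$\chi(\tau)=\max\left\{\|N(\tau I+A)^{-1}\|,\ \|(\tau I+A)^{-1}N\|\right\},\qquad \tau\ge0,\tag{5}$$

which measures how much cancellation can occur between $N$ and $\tau I+S$. The *multilevel ANSS (MANSS) iteration* needs $O(\Lambda)$ steps per digit, where $\Lambda$ is essentially the integral of $1+\chi$ over a logarithmic range of shifts. The matrix $H$ may be singular and $N$ need not be normal. The bound recovers the order given by (4), up to an additive logarithm. For the model problem of [10] with $N=H$, mesh size $h$, convection coefficient $q$ and $2\tan\pi h\le qh\le2$, it gives $O(\sqrt q+\ln(1/h))$ steps, whereas (4) cannot give less than order $1/h$. For regular majorants of $\chi$ we also prove a lower bound of the same order, valid for deterministic methods based on shifted solves.

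Several ingredients are borrowed. The averaging of iterates comes from the mean ergodic theorem, the geometric shifts from [9], and the shape of the cycle from multigrid [6]. Relative bounds on an operator and on its adjoint, as in (5), also occur in norm estimates for the Trotter formula [5]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [8], with a matrix taken from Livšic's triangular model [4].

Section 2 presents the method and its analysis. Section 3 treats the model problem, and Section 4 concludes.

## 2 The MANSS Method

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We assume that $A=N+S$ is nonsingular, $S^*=-S$, and $H=\frac12(N+N^*)$ is positive semidefinite. We are given numbers $0<\mu\le L$ and a nonincreasing function $\phi:[\mu,\infty)\to[1,\infty)$ such that

$$\|A^{-1}\|\le\frac1\mu,\qquad \|N\|\le L,\qquad \chi(\tau)\le\phi(\tau)\quad(\tau\ge\mu).\tag{6}$$

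We put

$$\Lambda=\phi(\mu)+\int_\mu^L\phi(\tau)\,\frac{d\tau}{\tau}.\tag{7}$$

Let $\tau_j=16^{j-2}\mu$, and let $\ell\ge 2$ be the first index with $\tau_\ell\ge L$. Set $\phi_1=2\phi(\mu)$ and $\phi_j=\phi(\tau_j)$ for $j\ge2$. The parameters of level $j$ are

$$\lambda_j=\max_{1\le i\le j}2^{i-j}(1+\phi_i),\qquad \beta_j=\lambda_j\tau_j,\qquad \alpha_j=\beta_j+\tau_j,\qquad m_j=\lceil1280\lambda_j\rceil.\tag{8}$$

Thus $\lambda_j\ge2$, and $\lambda_i\le2^{j-i}\lambda_j$ for $i\le j$.

Given a vector $v$, level $j$ solves $(\beta_jI+S)z^{(0)}=\beta_jv$ and continues with

$$\begin{cases}(\alpha_jI+N)z^{(t+\frac12)}=(\beta_jI-S)z^{(t)}+\tau_jv,\\ (\beta_jI+S)z^{(t+1)}=\big((\beta_j-\tau_j)I-N\big)z^{(t+\frac12)}+\tau_jv,\end{cases}\tag{9}$$

stopping at $z^{(m_j-\frac12)}$. This is the iteration (3) for $(\tau_jI+A)z=\tau_jv$, with the splitting $(\tau_jI+N)+S$ and both parameters equal to $\beta_j$. It takes $m_j$ solves with each coefficient matrix, which we count as $m_j$ steps. From the iterates we form a mean and an extrapolated mean,

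$$P_jv=\frac1{m_j}\sum_{t=0}^{m_j-1}z^{(t)},\qquad R_jv=\frac1{m_j}\sum_{t=0}^{m_j-1}\Big((1+\lambda_j)z^{(t+\frac12)}-\lambda_jz^{(t)}\Big).$$

**The MANSS iteration method:** Starting from $x^{(0)}$, for $k=0,1,\dots$ put $r_\ell=b-Ax^{(k)}$ and $d_0=0$, and compute

$$\begin{cases}r_{j-1}=R_jr_j,& j=\ell,\dots,1,\\ d_j=P_j\big(d_{j-1}+(r_j+r_{j-1})/\tau_j\big),& j=1,\dots,\ell,\\ x^{(k+1)}=x^{(k)}+d_\ell.\end{cases}\tag{10}$$

Since $d_\ell=Br_\ell$ for a fixed matrix $B$, the cycle (10) has the matrix-vector form

$$x^{(k+1)}=Mx^{(k)}+Bb,\qquad M=I-BA.$$

We write $J_j=\tau_j(\tau_jI+A)^{-1}$ and $D_j=I-J_j$. These matrices commute with each other and with $A$, and

$$AJ_j=\tau_jD_j,\qquad J_iD_j=\frac{\tau_i}{\tau_j}J_jD_i.\tag{11}$$

The convergence proof rests on two lemmas.

**Lemma 2.1.** *(a) If $\tau>0$ and $\|(\tau I+A)x\|=1$, then $\|x\|\le1/\tau$, $\|Ax\|\le1$ and $x^*Hx\le1/(4\tau)$. In particular, $\|J_j\|\le1$ and $\|D_j\|\le1$.*

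*(b) The function $\chi(\tau)$ is nonincreasing, $\tau\chi(\tau)$ is nondecreasing, and $\chi(\tau_j)\le\lambda_j-1$ for all $j$.*

*Proof.* We have

$$\|(\tau I+A)x\|^2=\tau^2\|x\|^2+2\tau x^*Hx+\|Ax\|^2.\tag{12}$$

This gives the first two bounds in (a). The third follows from $x^*Hx=\operatorname{Re}x^*(\tau I+A)x-\tau\|x\|^2\le\|x\|-\tau\|x\|^2$.

The number $\chi(\tau)$ is the least constant for which $\|Nx\|\le\chi(\tau)\|(\tau I+A)x\|$ and $\|N^*x\|\le\chi(\tau)\|(\tau I+A^*)x\|$ for all $x$. The right side of (12) increases with $\tau$, and it decreases after division by $\tau^2$. The same holds for $A^*$, which proves the monotonicity statements. Finally, $\|(\mu I+A)x\|\le2\|Ax\|$, and likewise for $A^*$. Hence $\chi(\tau_1)\le\chi(0)\le2\chi(\mu)$, and so $\chi(\tau_j)\le\phi_j\le\lambda_j-1$ for every $j$. □

The next lemma shows that $P_j$ and $R_j$ approximate $J_j$, and that their errors interact only weakly with the lower levels.

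**Lemma 2.2.** *Let $E_j=R_j-J_j$, $F_j=P_j-J_j$ and $\eta=1/320$. For $1\le i\le j\le\ell$,*

$$\|E_j\|\le\eta,\qquad \|J_iE_j\|\le8^{i-j}\eta,\tag{13}$$

$$\|F_j\|\le\eta,\qquad \|F_jJ_i\|\le8^{i-j}\eta.\tag{14}$$

*Moreover, $F_\ell=J_\ell\widehat F$, where $\widehat F$ also satisfies (14) with $j=\ell$.*

*Proof.* We omit the index $j$ where no confusion arises. Let $z=Jv$ and $y_t=(\beta I+S)(z^{(t)}-z)$. By (9), $y_{t+1}=Ty_t$ with

$$T=(\beta I-\tau I-N)(\beta I+\tau I+N)^{-1}\,(\beta I-S)(\beta I+S)^{-1}.$$

Both $\tau I+N$ and $S$ have positive semidefinite Hermitian parts, so $\|T\|\le1$. Since $Sz=\tau Dv-NJv$, the initial vector is

$$y_0=\beta v-(\beta I+S)z=\big((\beta-\tau)D+NJ\big)v.$$

The first equation of (9) and direct multiplication give

$$(\alpha I+N)(z^{(t)}-z^{(t+\frac12)})=(\tau I+A)(z^{(t)}-z),\tag{15}$$

$$I-T=2\beta(\alpha I+N)^{-1}(\tau I+A)(\beta I+S)^{-1}.$$

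Hence $y_t-y_{t+1}=2\beta(z^{(t)}-z^{(t+\frac12)})$. The sum over $t$ telescopes, so the mean of $z^{(t)}-z^{(t+\frac12)}$ equals $Gv$, where

$$G=\frac1{2\beta m}(I-T^m)\big((\beta-\tau)D+NJ\big).$$

We average (15) and use $R=P-(1+\lambda)G$ and $\alpha=(1+\lambda)\tau$. This gives

$$F=(\tau I+A)^{-1}(\alpha I+N)G,\qquad E=\big((\tau I+A)^{-1}N-(1+\lambda)D\big)G.\tag{16}$$

By Lemma 2.1 and (11), we have $\|NJ_i\|\le\lambda_i\tau_i$ and $\|D_jJ_i\|\le16^{i-j}$. Therefore

$$\|G\|\le\frac2m,\qquad \|GJ_i\|\le16^{i-j}\,\frac{\lambda_j+\lambda_i}{\lambda_jm}\le8^{i-j}\,\frac2m.$$

Each of the two matrices multiplying $G$ in (16) has norm at most $1+\lambda+\chi(\tau)\le2\lambda$. As $4\lambda/m\le\eta$, we obtain (14) and $\|E_j\|\le\eta$. Next, $J_i(\tau_jI+A)^{-1}N=16^{i-j}J_j(\tau_iI+A)^{-1}N$, so

$$\|J_iE_j\|\le16^{i-j}\big(\chi(\tau_i)+1+\lambda_j\big)\frac2m\le16^{i-j}(\lambda_i+\lambda_j)\frac2m\le8^{i-j}\eta.$$

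For $j=\ell$, put $\widehat F=\tau^{-1}(\alpha I+N)G$. Since $\|N\|\le\tau_\ell$, we have $\|\tau^{-1}(\alpha I+N)\|\le\lambda+2\le2\lambda$, and the last assertion follows. □

We can now state the main result.

**Theorem 2.1.** *Let $A=N+S$ be nonsingular, with $S^*=-S$ and $N+N^*$ positive semidefinite, and let $\mu$, $L$, $\phi$ be as in (6). Then one MANSS cycle takes at most $41000\,\Lambda$ steps, and $\rho(M)\le\frac12$. Moreover, for every $x^{(0)}$,*

$$\|b-Ax^{(k)}\|\le64\sqrt{L/\mu}\ \,2^{-k}\,\|b-Ax^{(0)}\|.\tag{17}$$

*Proof.* For $3\le j<\ell$, we have $\phi_j\le\int_{\tau_{j-1}}^{\tau_j}\phi(\tau)\,d\tau/\tau$. The remaining $\phi_j$ sum to at most $4\phi(\mu)$. Thus $\sum_j\phi_j\le4\Lambda$, and (8) gives $\sum_j\lambda_j\le2\sum_j(1+\phi_j)\le16\Lambda$. The cycle therefore takes $2\sum_jm_j\le2\cdot1281\cdot16\,\Lambda<41000\,\Lambda$ steps.

With the convention $J_{\ell+1}=I$, define the norm

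$$\|r\|_*=\max_{1\le j\le\ell+1}4^{-j}\|J_jr\|.$$

We assume $\|r_\ell\|_*=1$ and show that the new residual $r_\ell-Ad_\ell$ has $\|\cdot\|_*$-norm at most $1/2$. Put $a=40/39$, so that $1+8\eta a=a$. Empty products below equal $I$.

*(i) The descending part.* Let $p_j=E_jr_j$. Then $r_{j-1}=J_jr_j+p_j$, and hence

$$r_j=J_{j+1}\cdots J_\ell r_\ell+\sum_{i=j+1}^{\ell}J_{j+1}\cdots J_{i-1}p_i.$$

Suppose $\|r_i\|\le a4^{i+1}$ for all $i>j$. By (13),

$$\|r_j\|\le4^{j+1}+\sum_{i>j}8^{j+1-i}\eta a4^{i+1}\le(1+8\eta a)4^{j+1}.$$

Downward induction gives

$$\|r_j\|\le a4^{j+1},\qquad 0\le j\le\ell.\tag{18}$$

*(ii) The ascending part.* Let $v_j=d_{j-1}+(r_j+r_{j-1})/\tau_j$ and $q_j=F_jv_j$, so that $d_j=J_jv_j+q_j$. With $q_0=0$ and $w_j=q_{j-1}+(r_j+r_{j-1})/\tau_j$, we have

$$v_j=\sum_{i=1}^jJ_{j-1}\cdots J_iw_i.$$

Put $c=5a^2$. We claim that

$$\tau_j\|w_j\|\le c4^j,\qquad \tau_j\|q_j\|\le2\eta c4^j,\qquad 1\le j\le\ell.\tag{19}$$

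If this holds for the indices below $j$, then (18) gives $\tau_j\|w_j\|\le(8\eta c+5a)4^j=c4^j$. By (14),

$$\tau_j\|q_j\|\le\eta\sum_{i\le j}8^{i-j}16^{j-i}c4^i=\eta c4^j\sum_{i\le j}2^{i-j}\le2\eta c4^j.$$

This proves (19). The same computation with $\widehat F$ shows that $q_\ell=J_\ell\widehat q$, where $\tau_\ell\|\widehat q\|\le2\eta c4^\ell$.

*(iii) The new residual.* Let $s_j=r_j-Ad_j$. By (11),

$$Ad_j=J_jAd_{j-1}+D_j(r_j+r_{j-1})+Aq_j.$$

Together with $r_{j-1}=J_jr_j+p_j$, this gives $s_j=J_js_{j-1}-p_j-Aq_j$. Since $s_0=r_0$ and $J_iAq_{i-1}=\tau_iD_iq_{i-1}$, we obtain

$$s_\ell=J_\ell\cdots J_1r_0-\sum_{i=1}^\ell J_\ell\cdots J_{i+1}u_i,$$

where

$$u_i=p_i+\tau_iD_iq_{i-1}\quad(i<\ell),\qquad u_\ell=p_\ell+\tau_\ell D_\ell(q_{\ell-1}+\widehat q\,).$$

Note that $4a+8c+2c<57$. Hence (11), (13), (18) and (19) give

$$\|J_ju_i\|\le57\eta\,4^i\min\{1,8^{j-i}\},\qquad 1\le j\le\ell+1.$$

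Also $\|J_1\|=\|\tau_1A^{-1}D_1\|\le1/16$ and $\|r_0\|\le4a$. Therefore

$$4^{-j}\|J_js_\ell\|\le\frac a{16}+57\eta\Big(\sum_{i\le j}4^{i-j}+\sum_{i>j}2^{j-i}\Big)\le\frac a{16}+\frac{57}{320}\cdot\frac73<\frac12.$$

Thus $\|I-AB\|_*\le1/2$. As $M=A^{-1}(I-AB)A$, we have $\rho(M)\le1/2$. Finally, (17) follows from $4^{-\ell-1}\|r\|\le\|r\|_*\le\frac14\|r\|$ and $16^{\ell-3}<L/\mu$. □

By Lemma 2.1, the choice $\phi=\max\{1,\chi\}$ is always permitted. The following corollary gives explicit choices. Part (a) compares Theorem 2.1 with the bound of [10].

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $\mu=1/\|A^{-1}\|$, $L=\max\{\mu,\|N\|\}$ and $\kappa=L/\mu$. Then $\phi$ can be chosen so that the following bounds hold.*

*(a) If $H$ is positive definite, $N$ is normal and $\delta<1$ in (4) for some $\alpha\ge0$, $\beta>0$, then*

$$\Lambda\le1+\ln\kappa+\frac{12}{1-\delta}.$$

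*(b) If $\omega\ge0$ and either $S^*S\le\omega H$, or $N=H$ and $\pm(HS-SH)\le\omega H$, then*

$$\Lambda\le1+\ln\kappa+\tfrac32\sqrt{\omega\|A^{-1}\|}.$$

*(c) If $N=H$, then*

$$\Lambda\le2+2\ln\kappa+6\big(\|HS-SH\|\,\|A^{-1}\|^2\big)^{1/3}.$$

*Proof.* For $\phi(\tau)=c_0+c_1\sqrt{\mu/\tau}$, we have $\Lambda\le c_0(1+\ln\kappa)+3c_1$. Each hypothesis also holds for $A^*=N^*-S$. It therefore suffices to bound $\|N(\tau I+A)^{-1}\|$ by such a function for $\tau\ge\mu$.

To prove (a), put $K=1/(1-\delta)$. Let $\|Ax\|=1$, $X=\|(\beta I+S)x\|$ and $Y=\|(\alpha I-S)x\|$. Then $Y\le\delta_SX$ and

$$X\le\|(\beta I-N)x\|+1\le\delta_N\|(\alpha I+N)x\|+1\le\delta_NY+1+\delta_N.$$

Hence $X\le(1+\delta_N)K$. At least one of $\delta_S^2$ and $\delta_N^2$ is at most $\delta$.

Suppose $\delta_S^2\le\delta$. Then $\delta_S(1+\delta_N)\le2$, so $\|Sx\|\le Y\le\delta_SX\le2K$ and $\delta_SX-Y\le2$. By (4), $\delta_S^2\beta^2-\alpha^2\ge(1-\delta_S^2)\|S\|^2$. Therefore

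$$(1-\delta_S^2)\big(\|S\|^2\|x\|^2-\|Sx\|^2\big)\le\delta_S^2X^2-Y^2\le8K.$$

It follows that $\|S\|^2\|x\|^2\le12K^2$, so $\|S\|\le4K\mu$. By Lemma 2.1, $\|N(\tau I+A)^{-1}\|\le1+4K\mu/\tau$.

Suppose instead that $\delta_N^2\le\delta$. Let $\sigma$ be the least singular value of $S$, and let $\theta=(\beta^2+\sigma^2)^{1/2}$. From $\theta\|x\|\le X\le2K$ we get $\theta\le2K\mu$. By (4), $\delta_N^2(\alpha^2+\sigma^2)\le\theta^2$. Expanding $\|(\beta I-N)y\|^2\le\delta_N^2\|(\alpha I+N)y\|^2$ then gives, for every $y$,

$$(1-\delta_N^2)\|Ny\|^2\le2(\beta+\delta_N^2\alpha)y^*Hy+(\delta_N^2\alpha^2-\beta^2)\|y\|^2\le4\theta\,y^*Hy+(1-\delta_N^2)\sigma^2\|y\|^2.$$

By Lemma 2.1, $\|N(\tau I+A)^{-1}\|^2\le K\theta/\tau+\theta^2/\tau^2\le6K^2\mu/\tau$. In both cases we may take $c_0=1$ and $c_1=4K$.

For (b) and (c), let $\|(\tau I+A)x\|=1$. If $S^*S\le\omega H$, then $\|Nx\|\le1+\|Sx\|\le1+\frac12\sqrt{\omega/\tau}$. When $N=H$, put $C=HS-SH$. Then

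$$\|Ay\|^2=\|Hy\|^2+\|Sy\|^2+y^*Cy\tag{20}$$

for every $y$. So $\pm C\le\omega H$ implies $\|Hx\|^2\le1+\omega/(4\tau)$. This proves (b).

For (c), let $\varepsilon=\|C\|$; the case $\varepsilon=0$ is covered by (b). Put $u=(\varepsilon/\tau^2)^{1/3}$, $\xi=\tau u^2$, $W=H(\xi I+H)^{-1}$ and $y=Wx$. Then

$$\|y\|^2\le\frac{x^*Hx}{4\xi}\le\frac1{16\xi\tau},\qquad WA-AW=\xi(\xi I+H)^{-1}C(\xi I+H)^{-1}.$$

Hence $\|Ay\|\le1+\varepsilon/(\xi\tau)=1+u$. From $Hx=\xi y+Hy$ and (20),

$$\|Hx\|\le\xi\|y\|+\|Ay\|+\sqrt\varepsilon\,\|y\|\le\frac u4+1+u+\frac{\sqrt u}4\le2+2u.$$

Since $u\le(\varepsilon/\mu^2)^{1/3}\sqrt{\mu/\tau}$, part (c) follows. □

We next show that the order $\Lambda$ cannot be improved from the data (6).

A *splitting method* starts from $b$ and produces new vectors by taking linear combinations, by applying functions of $N$, and by solving systems with matrices $\beta I+S$, $\operatorname{Re}\beta>0$. Its choices may follow any deterministic rule based on $n,\mu,L,\phi$ and the vectors already produced. If $y=(\beta I+S)^{-1}v$, then $Sy=v-\beta y$ is available. So, with $x^{(0)}=0$, this class contains MANSS, ANSS with adaptively varying parameters, and GMRES with the ANSS preconditioner.

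We call $\phi$ *regular* if $L\ge4\mu$, $\tau\phi(\tau)$ is nondecreasing, and $\phi(\tau)=2$ for $\tau\ge L/4$. By Lemma 2.1, $\max\{2,\chi\}$ is regular whenever $L\ge\max\{4\mu,2\|N\|\}$.

**Theorem 2.2.** *Let $\phi$ be regular. For every splitting method and every $k\ge1$, there are a positive definite $A=N+S$ satisfying (6), with $N$ normal and $S$ skew-Hermitian, and a vector $b\ne0$, such that every $x$ produced with at most $k$ solves with matrices $\beta I+S$ satisfies*

$$\|b-Ax\|\ge\tfrac12e^{-160k/\Lambda}\|b\|.\tag{21}$$

*The order of $A$ depends on $k$. If $\tau\phi(\tau)^2$ is nondecreasing, one can take $N=H$.*

*Proof.* The two monotonicity conditions make $\phi$ continuous. Choose $\mu=\gamma_0<\dots<\gamma_d\le L/4$ with $\gamma_i\phi(\gamma_i)=2^i\mu\phi(\mu)$ and $d$ maximal. Put $\gamma_{d+1}=L/4$ and $\Phi=\sum_{i=0}^d\phi(\gamma_i)$. On $[\gamma_i,\gamma_{i+1}]$ we have $\phi(\tau)\le2\gamma_i\phi(\gamma_i)/\tau$. Hence

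$$\Lambda\le\phi(\mu)+2\Phi+2\ln4\le5\Phi.\tag{22}$$

We first regard the shifts $\beta_1,\dots,\beta_k$ of the method as given, and build one diagonal block for each $\gamma\in\{\gamma_0,\dots,\gamma_d\}$.

*(i) One block.* Let $t=\gamma\phi(\gamma)\ge2\gamma$, and put $\beta_0=\beta_{k+1}=\nu_0=\nu_{k+1}=\gamma$. For $1\le j\le k$, choose $\nu_j$ with

$$\operatorname{Re}\nu_j=\gamma,\qquad |\nu_j|=t,\qquad \operatorname{Im}\nu_j\,\operatorname{Im}\beta_j\le0.$$

For the Hermitian assertion, choose instead $\nu_j=\gamma$ if $|\beta_j|\ge t$, and $\nu_j=\gamma\phi(\gamma)^2$ otherwise. With $g_j=(\operatorname{Re}\beta_j)^{1/2}$ and indices $0,\dots,k+1$, define

$$N=\operatorname{diag}(\nu_j),\qquad S_{jj}=-\mathrm i\operatorname{Im}\beta_j,\qquad S_{jl}=\operatorname{sign}(j-l)\,g_jg_l\quad(j\ne l).$$

Then $S^*=-S$, $H\ge\gamma I$ and $\|N\|\le L$. For the first choice, $\chi(\tau)\le\gamma\phi(\gamma)/(\gamma+\tau)$. For the second, $\|Nx\|^2\le\|N\|\,x^*Hx$ gives $\chi(\tau)^2\le\gamma\phi(\gamma)^2/(\gamma+\tau)$. Considering $\tau\le\gamma$ and $\tau\ge\gamma$ separately, we obtain (6) in both cases.

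For the first choice, $|\nu_j-\beta_j|^2\ge t^2+|\beta_j|^2-t|\beta_j|\ge\frac34\max\{t,|\beta_j|\}^2$. For the second, $|\nu_j-\beta_j|\ge\frac12\max\{\nu_j,|\beta_j|\}$. In either case, for $1\le j\le k$,

$$\ln\left|\frac{\nu_j+\bar\beta_j}{\nu_j-\beta_j}\right|^2\le\frac{4\operatorname{Re}\nu_j\operatorname{Re}\beta_j}{|\nu_j-\beta_j|^2}\le\frac{16}{\phi(\gamma)}\min\left\{\frac t{|\beta_j|},\frac{|\beta_j|}t\right\}.\tag{23}$$

*(ii) The reachable vectors.* Let $V_j$ be the span of the unit vectors $e_0,\dots,e_j$, and let $g=(g_0,\dots,g_{k+1})^T$. For $1\le j\le k$ and $l\le j$, we have $(\beta_jI+S)e_l-g_lg\in V_{j-1}$. Comparing dimensions gives $(\beta_jI+S)V_j=V_{j-1}+\mathbb Cg$. Therefore

$$(\beta_jI+S)^{-1}V_{j-1}\subset V_j.\tag{24}$$

Functions of $N$ preserve every $V_j$.

*(iii) The exact solution.* Let $Az=e_0$, and put $w_j=\sum_{l\le j}g_lz_l-\sum_{l>j}g_lz_l$ for $-1\le j\le k+1$. Then $w_j-w_{j-1}=2g_jz_j$. Row $j$ of the system, multiplied by $2g_j$, reads

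$$(\nu_j+\bar\beta_j)w_j-(\nu_j-\beta_j)w_{j-1}=2g_j(e_0)_j.$$

Thus $w_0=\gamma^{-1/2}$, $w_{k+1}=0$ and $z_{k+1}=-w_k/(2\sqrt\gamma)$. For $x\in V_k$ we obtain

$$\|e_0-Ax\|\ge\gamma\|z-x\|\ge\gamma|z_{k+1}|=\frac12\prod_{j=1}^k\left|\frac{\nu_j-\beta_j}{\nu_j+\bar\beta_j}\right|.\tag{25}$$

*(iv) The full system.* Take the direct sum of the blocks, and let $b$ have the component $(\phi(\gamma_i)/\Phi)^{1/2}e_0$ in block $i$. Then $\|b\|=1$, and $b$ does not depend on the shifts.

By (24), all vectors produced with $j$ solves lie in $V_j$ in each block. In particular, the $j$th solve is determined by the nonsingular leading submatrices of $\beta_jI+S$ with indices $0,\dots,j$. These vectors therefore depend only on matrix entries with indices at most $j$. We may thus fix $g_j$, $S_{jj}$ and $\nu_j$ at the moment the method requests its $j$th solve, giving unused shifts arbitrary positive values. This makes the construction valid for adaptive shifts.

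The values of $t$ in successive blocks have ratio 2, so the minima in (23) sum to at most 4 over the blocks. By (23), (25) and Jensen's inequality with the weights $\phi(\gamma_i)/\Phi$,

$$\|b-Ax\|^2\ge\tfrac14e^{-64k/\Phi}.$$

Now (22) gives (21). □

For every regular $\phi$, Theorems 2.1 and 2.2 show that the best worst-case asymptotic convergence factor per step of a splitting method is $\exp(-\Theta(1/\Lambda))$.

For instance, consider the splittings with $N=H$, $\|H\|\le L$, $\|A^{-1}\|\le1/\mu$ and $\chi(0)\le\lambda$, where $2\le\lambda\le\sqrt\kappa$ and $\kappa=L/\mu$. They satisfy (6) with $\phi(\tau)=\max\{2,\min\{\lambda,\sqrt{L/\tau}\}\}$, and the Hermitian examples above belong to this family. The optimal number of steps per digit is then $\Theta(\lambda\ln(2\kappa/\lambda^2))$. This joins the order $\ln\kappa$ of the commutative theory to the order $\sqrt\kappa$ of HSS.

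## 3 Example

We compare the two bounds analytically on the test problem of [10]. Centered differences for $-u''+qu'=f$ on $[0,1]$, with zero boundary values and $h=1/(n+1)$, give

$$A=\operatorname{tridiag}\left(-1-\frac{qh}2,\ 2,\ -1+\frac{qh}2\right).$$

We take $N=H=\operatorname{tridiag}(-1,2,-1)$, and assume $n\ge3$ and $2\tan\pi h\le qh\le2$.

The extreme eigenvalues $\gamma_-$ and $\gamma_+$ of $H$ have sum 4 and geometric mean $\sigma=2\sin\pi h$. The singular values of $S$ are $qh|\cos j\pi h|$, so $\sigma$ lies between the least and the greatest of them. By monotonicity, $\delta_S^2\ge(\alpha^2+\sigma^2)/(\beta^2+\sigma^2)$. Moreover,

$$\delta_N^2\ge\frac{\gamma_+(\beta-\gamma_-)^2+\gamma_-(\beta-\gamma_+)^2}{\gamma_+(\alpha+\gamma_-)^2+\gamma_-(\alpha+\gamma_+)^2}=\frac{\beta^2+\sigma^2-\beta\sigma^2}{\alpha^2+\sigma^2+\alpha\sigma^2}\ge\frac{\beta^2+\sigma^2}{\alpha^2+\sigma^2}\cdot\frac{2-\sigma}{2+\sigma}.$$

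Hence $\delta\ge1-\sigma/2\ge1-\pi h$ for all $\alpha$ and $\beta$. The bound (4) cannot guarantee fewer than order $1/h$ steps per digit.

To apply Theorem 2.1, put $x_0=x_{n+1}=0$. Then

$$\|Sx\|^2=\frac{q^2h^2}4\sum_{j=1}^n|x_{j+1}-x_{j-1}|^2\le q^2h^2\sum_{j=0}^n|x_{j+1}-x_j|^2=q^2h^2\,x^*Hx.$$

The off-diagonal entries of $A$ are nonpositive, and every entry of $A(1,2,\dots,n)^T$ is at least $qh$. So $A$ is an M-matrix and $\|A^{-1}\|_\infty\le n/(qh)$. Reversing the indices turns $A$ into $A^T$, so the same bound holds for $\|A^{-1}\|_1$. Thus $\|A^{-1}\|\le1/(qh^2)$. Since $\|H\|\le4\le q$, Corollary 2.1(b) gives

$$\Lambda\le1+2\ln(1/h)+\tfrac32\sqrt q.$$

The orders of the guaranteed numbers of steps per digit are as follows.

| | ANSS, best value of (4) | MANSS, Theorem 2.1 |
|---|---|---|
| $q>2\pi$ fixed, $h\to0$ | at least $h^{-1}$ | $\ln(1/h)$ |
| $qh\in(0,2]$ fixed, $h\to0$ | at least $h^{-1}$ | $h^{-1/2}$ |

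For comparison, the standard bound for Widlund's Lanczos method [12] is proportional to $\rho(H^{-1}S)=\frac{qh}2\cot\pi h$. It is of order $q$, which is bounded in the first row and of order $h^{-1}$ in the second.

## 4 Conclusion

We have organized ANSS steps for shifted systems into a multilevel cycle whose cost is governed by the integral (7). The result needs neither commutativity, normality of $N$, nor strict definiteness of $H$. It recovers the order of the Toutounian–Hezari bound up to an additive logarithm, and improves that order on their model problem with $N=H$ in the range stated. For regular $\phi$, the order is optimal among the deterministic splitting methods of Theorem 2.2.

The analysis assumes exact shifted solves and known bounds $\mu$, $L$ and $\phi$. The constants were chosen to keep the proofs short and are large. We have made no numerical experiments, so the advantage established here is asymptotic.

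## References

1. Bai, Z.-Z., Golub, G.H. and Ng, M.K., *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., **24** (2003) 603–626.
2. Bai, Z.-Z., Golub, G.H. and Ng, M.K., *On successive-overrelaxation acceleration of the Hermitian and skew-Hermitian splitting iterations*, Numer. Linear Algebra Appl., **14** (2007) 319–335.
3. Briceño-Arias, L., Roldán, F. and Taylor, A., *Douglas–Rachford algorithm with relaxed resolvents: convergence and tight linear rates*, arXiv:2611.21377 (2026).
4. Brodskii, M.S., *Triangular and Jordan Representations of Linear Operators*, Amer. Math. Soc., Providence, 1971.
5. Cachia, V., Neidhardt, H. and Zagrebnov, V.A., *Accretive perturbations and error estimates for the Trotter product formula*, Integral Equations Operator Theory, **39** (2001) 396–412.
6. Hackbusch, W., *Multi-Grid Methods and Applications*, Springer, Berlin, 1985.
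7. Li, L., Huang, T.-Z. and Liu, X.-P., *Asymmetric Hermitian and skew-Hermitian splitting methods for positive definite linear systems*, Comput. Math. Appl., **54** (2007) 147–159.
8. Nemirovsky, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
9. Peaceman, D.W. and Rachford, H.H., *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math., **3** (1955) 28–41.
10. Toutounian, F. and Hezari, D., *Accelerated normal and skew-Hermitian splitting methods for positive definite linear systems*, Iran. J. Numer. Anal. Optim., **3** (2013) 31–44.
11. Widlund, O.B., *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp., **20** (1966) 500–515.
12. Widlund, O.B., *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., **15** (1978) 801–812.
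13. Yang, A.-L., An, J. and Wu, Y.-J., *A generalized preconditioned HSS method for non-Hermitian positive definite linear systems*, Appl. Math. Comput., **216** (2010) 1715–1722.
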